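# Higher Order Boundary Bias Reduction: A Proof Without Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the theorem of Bearse and Rilstone (2009) that their boundary corrected kernel density estimator, with window width $\gamma$, has bias $O(\gamma^s)$ uniformly on $[0,\infty)$. As in their theorem, the density has a bounded $s$-th derivative, the kernel is compactly supported and sufficiently smooth, and its matrix of partial moments has a bounded inverse. The proof uses differentiation under the integral sign and the mean value theorem. It needs no approximating polynomial or remainder term.

## 1. Introduction

Many corrections are available for the bias of a kernel estimator near an endpoint of the support. Gasser and Müller (1979) modify the kernel to restore its moment conditions. Rice (1984) combines estimators with different window widths. Jones (1993) treats a range of second order corrections as generalized jackknives, including one that combines a kernel with its derivative. Bearse and Rilstone (2009) extend this last construction to any order $s$. Their main result, Proposition 1, states that the bias is $O(\gamma^s)$ uniformly up to the boundary.

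Their proof expands the density and collects the terms into a product of matrices. The simplest alternative we know is the textbook argument for higher order kernels (Tsybakov, 2009, Proposition 1.2), which carries over to their estimator. It subtracts a Taylor polynomial from the density, checks that the kernel reproduces the polynomial, and bounds the remainder. Recent bias bounds on general domains are also formulated through an approximating polynomial (Bertin and Klutchnikoff, 2026, Proposition 2.4).

This note shows that the polynomial can be left out. The purpose of subtracting it is to obtain a function whose lower derivatives vanish at a point. But the bias is already such a function of the window width, provided the boundary correction is held fixed while the width varies.

To see this for $s=2$, write the corrected kernel as $L$ and its truncated support as $[-1,q]$. The correction ensures that $\int_{-1}^q L(w)\,dw=1$ and $\int_{-1}^q wL(w)\,dw=0$. The bias at $y$ is the value at $t=\gamma$ of

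$$
b(t)=\int_{-1}^{q}L(w)f(y-tw)\,dw-f(y). \tag{1.1}
$$

Both $L$ and $q$ depend on $\gamma$, but they do not move with $t$. The two moment conditions give $b(0)=b'(0)=0$, so $|b(\gamma)|\le\gamma^2\sup|b''|$.

The ingredients are classical. Viewing the bias as a function of the window width underlies the generalized jackknife (Schucany and Sommers, 1977; Jones and Foster, 1993). Writing a corrected estimator in terms of a single kernel is standard (Jones, 1993). Iterating the mean value theorem is a step in a usual proof of Taylor's theorem. Our contribution is only to arrange these so that no expansion is needed.

Section 2 proves the bias bound, derives the variance, and works through an example. Section 3 compares the proof with the earlier ones, and Section 4 sums up.

## 2. Asymptotic properties and example

Let $Y_1,\dots,Y_N$ be independent with density $f$ on $[0,\infty)$. Derivatives at endpoints are one-sided. Fix an integer $s\ge1$. For $y\ge0$ and $\gamma>0$, put $q=\min(y/\gamma,1)$ and

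$$
K^{[s-1]}=\big(K,K^{(1)},\dots,K^{(s-1)}\big)^T,\qquad
W_s(w)=\Big(1,-w,\dots,\frac{(-w)^{s-1}}{(s-1)!}\Big),
$$

$$
Q_s(q)=\int_{-1}^{q}K^{[s-1]}(w)W_s(w)\,dw. \tag{2.1}
$$

(The source prints one more entry in $W_s$. The version here is the one required by its $s\times s$ matrix $Q_s$.) Let $\iota_k$ be the $k$-th unit row vector of length $s$. The estimator of Bearse and Rilstone is

$$
\tilde f(y)=\frac1{N\gamma}\sum_{i=1}^N L\Big(\frac{y-Y_i}{\gamma}\Big),
\qquad L=\iota_1Q_s(q)^{-1}K^{[s-1]}. \tag{2.2}
$$

They write the factor $\gamma^{-1}\iota_1$ as $\iota_1\Gamma_s^{-1}$, where $\Gamma_s=\operatorname{Diag}(\gamma,\dots,\gamma^s)$.

We retain two of their conditions.

**(A1)** $K,K^{(1)},\dots,K^{(s-1)}$ exist and are bounded and measurable on $(-1,1)$. They are taken to be zero elsewhere.

**(A2)** $Q_s(q)^{-1}$ exists and is bounded for $0\le q\le1$.

Under these conditions, all entries of $Q_s(q)^{-1}K^{[s-1]}(w)$ are bounded in absolute value by a constant $C$ that depends only on $K$ and $s$. In particular, $|L|\le C$.

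**Proposition 1.** *Assume (A1) and (A2). Let $f$ be $s$ times differentiable on $[0,\infty)$, with $|f^{(s)}|\le M$. Then, for all $y\ge0$ and $\gamma>0$,*

$$
\big|E[\tilde f(y)]-f(y)\big|\le 2CM\gamma^s.
$$

**Proof:** Fix $y$ and $\gamma$, and hence $q$ and $L$. Put

$$
b(t)=\int_{-1}^{q}L(w)f(y-tw)\,dw-f(y),\qquad 0\le t\le\gamma.
$$

The substitution $w=(y-x)/\gamma$ in the expectation of (2.2) shows that the bias is $b(\gamma)$. The argument $y-tw$ stays in $[0,y+\gamma]$, where $f^{(1)},\dots,f^{(s)}$ are bounded. We may therefore differentiate under the integral sign:

$$
b^{(k)}(t)=\int_{-1}^{q}L(w)(-w)^kf^{(k)}(y-tw)\,dw,\qquad 1\le k\le s. \tag{2.3}
$$

Since $\int_{-1}^qLW_s\,dw=\iota_1Q_s(q)^{-1}Q_s(q)=\iota_1$, the functions $b,b^{(1)},\dots,b^{(s-1)}$ all vanish at $t=0$. With $\|\cdot\|$ the supremum norm on $[0,\gamma]$, the mean value theorem gives

$$
\|b\|\le\gamma\|b^{(1)}\|\le\dots\le\gamma^s\|b^{(s)}\|\le 2CM\gamma^s. \tag{2.4}
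$$

QED

Since $C$ and $M$ do not depend on $y$ or $\gamma$, this proves Proposition 1 of Bearse and Rilstone in full. Continuity of $f^{(s)}$ is not required. Nor is their assumption that $K$ has order $s$, which is

**(A3)** $\int_{-1}^1K(w)\,dw=1$ and $\int_{-1}^1w^kK(w)\,dw=0$ for $1\le k<s$.

This assumption is used only to identify the constant in the variance. We include the standard variance calculation for completeness.

**Proposition 2.** *Assume (A1) and (A2), and let $f$ have a bounded derivative on $[0,\infty)$. Then, uniformly in $y\ge0$ and $\gamma>0$,*

$$
\operatorname{Var}[\tilde f(y)]=\frac{f(y)}{N\gamma}\int_{-1}^qL(w)^2\,dw+O\Big(\frac1N\Big). \tag{2.5}
$$

*If (A3) also holds and $y\ge\gamma$, the integral equals $\int_{-1}^1K(w)^2\,dw$.*

**Proof:** Let $D=\sup|f^{(1)}|$, which is positive because $f$ is a density. Integrating $f(y+u)\ge f(y)-Du$ over $0\le u\le f(y)/D$ gives $f(y)^2\le2D$ for every $y$. By independence,

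$$
N\gamma\operatorname{Var}[\tilde f(y)]
=\int_{-1}^qL(w)^2f(y-\gamma w)\,dw
-\gamma\Big(\int_{-1}^qL(w)f(y-\gamma w)\,dw\Big)^2.
$$

The first term is within $2C^2D\gamma$ of $f(y)\int_{-1}^qL^2$, and the term subtracted is at most $8C^2D\gamma$. This proves (2.5).

If $y\ge\gamma$, then $q=1$. Assumption (A3) says that $\iota_1Q_s(1)=\iota_1$. Hence $\iota_1Q_s(1)^{-1}=\iota_1$ and $L=K$. QED

**Remarks:**

1. For fixed $y>0$ and $\gamma\to0$, Proposition 2 with (A3) gives the variance formula of Bearse and Rilstone. Their statement leaves the restriction $y>0$ implicit. The example below shows that it is needed.

2. Under the hypotheses of Proposition 1, with $f^{(1)}$ also bounded, the mean squared error is $O(\gamma^{2s}+(N\gamma)^{-1})$ as $\gamma\to0$, uniformly in $y\ge0$.

3. Integrating the bound on $b^{(s)}$ successively, in place of (2.4), improves $2CM$ to $(M/s!)\int_{-1}^q|w^sL(w)|\,dw$. This is the constant obtained from Taylor's theorem.

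4. The same proof covers derivatives. For $0\le j<s$, put $L_j=\iota_{j+1}Q_s(q)^{-1}K^{[s-1]}$. The source estimates $f^{(j)}(y)$ by $\tilde f^{(j)}(y)=(N\gamma^{j+1})^{-1}\sum_iL_j((y-Y_i)/\gamma)$. Its bias is $\gamma^{-j}b_j(\gamma)$, where
   $$
   b_j(t)=\int_{-1}^qL_j(w)f(y-tw)\,dw-t^jf^{(j)}(y).
   $$
   Since $\int_{-1}^qL_jW_s\,dw=\iota_{j+1}$, we have $b_j^{(k)}(0)=0$ for $0\le k<s$. Under the hypotheses of Proposition 1, the chain (2.4) gives
   $$
   \big|E[\tilde f^{(j)}(y)]-f^{(j)}(y)\big|\le2CM\gamma^{s-j}. \tag{2.6}
   $$
   Remark 3 of the source asserts the order $\gamma^s$ here. The example shows that this is false in general.

As an example, take $s=2$ and $K(w)=\tfrac34(1-w^2)$ on $(-1,1)$, as the source does. Then

$$
Q_2(q)=\begin{pmatrix}
\tfrac14(2+3q-q^3)&\tfrac3{16}(1-q^2)^2\\[2pt]
\tfrac34(1-q^2)&\tfrac12(1+q^3)
\end{pmatrix},
\qquad
\det Q_2(q)=\frac{(1+q)^4\big((q-2)^2+3\big)}{64}.
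$$

The determinant is bounded away from zero on $[0,1]$, and (A1)–(A3) hold. At $y=0$ we have $q=0$ for every $\gamma$, and

$$
L=\tfrac{32}7K-\tfrac{12}7K^{(1)},\qquad L_1=-\tfrac{48}7K+\tfrac{32}7K^{(1)}.
$$

The integrals of $K^2$, $KK^{(1)}$ and $(K^{(1)})^2$ over $[-1,0]$ are $3/10$, $9/32$ and $3/4$. The variance constant at zero is therefore $\int_{-1}^0L^2=996/245$, whereas $\int_{-1}^1K^2=3/5$.

The integrals of $w^2K$ and $w^2K^{(1)}$ over $[-1,0]$ are $1/10$ and $3/8$. For $f(x)=e^{-x}$ this gives $b_1''(0)=36/35$. At $y=0$ the formula for $b_1$ does not involve $\gamma$, so l'Hôpital's rule yields

$$
E[\tilde f^{(1)}(0)]-f^{(1)}(0)=\frac{b_1(\gamma)}{\gamma}=\frac{18}{35}\gamma+o(\gamma).
$$

The order in (2.6) is thus attained in this case.

## 3. Comparison with earlier proofs

The proof of Bearse and Rilstone expands $f$ inside a vector of integrals, recognizes the polynomial part as $Q_s\Gamma_s(f,\dots,f^{(s-1)})^T$, and carries a vector of remainders through the inverse matrices. The textbook argument avoids most of the matrix algebra by working with $L$. Written out from the mean value theorem, it has four steps:

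1. Construct the Taylor polynomial $P$ of $f$ at $y$, and verify that the derivatives of $f-P$ of orders $0,\dots,s-1$ vanish there.
2. Iterate the mean value theorem to bound $f-P$.
3. Use the moments of $L$ to show that $P$ contributes no bias.
4. Integrate the bound on $f-P$ against $|L|$.

The proof in Section 2 applies the mean value theorem after integrating against $L$. The moments of $L$ then supply the vanishing derivatives directly. Steps 1 and 3, which introduce the polynomial and then cancel it, become the single evaluation at $t=0$. The density is never split into two parts, and $b$ is the only auxiliary function.

The saving is modest, because the earlier proofs are already short. It costs a routine differentiation under the integral sign, and a reader who counts Taylor's theorem as one step will find the textbook proof about as long as ours. The simplification we claim is the removal of the polynomial and its remainder, and with them any appeal to an approximation theorem.

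## 4. Conclusion

With the boundary correction held fixed, the identity $Q_s^{-1}Q_s=I$ says that the bias and its first $s-1$ derivatives vanish at window width zero. Under (A1), (A2) and a bound on $f^{(s)}$, the mean value theorem then gives the uniform $O(\gamma^s)$ bound of Bearse and Rilstone. The same argument gives $O(\gamma^{s-j})$ for their estimator of the $j$-th derivative, $j<s$.
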